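# Real Forms of Complex Linear Systems: Sharp Worst-Case Rates on Convex Spectral Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complex linear system can be rewritten as a real system of twice the size, and Freund argued that this handicaps Krylov subspace methods. We determine the size of the handicap in terms of worst-case asymptotic rates. Suppose that complex GMRES needs $N\gg1$ steps per digit on a compact convex set $K$ that excludes the origin. For all complex matrices with field of values in $K$, a rotation of the usual real form needs $O(N^{3/2})$ steps. For normal complex symmetric matrices with spectrum in $K$, mixing the real equations by a suitable $2\times2$ matrix gives $O(N^{4/3})$ steps, and no mixing gives fewer than order $N^{1/2}$. All three exponents are sharp. In this normal case, if $K$ is an ellipse or a segment, there is a real form with positive eigenvalues and exactly the complex rate. We also give two classes of nonnormal matrices on which a real form has the order of the complex rate or exceeds it. Finally, we prove a sharp version, valid for most phases of the right-hand side, of Freund's observation that MINRES on the symmetric real form follows conjugate gradients on the normal equations.

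**Key words.** complex symmetric matrices, equivalent real systems, GMRES, conjugate gradients, asymptotic convergence factor

**AMS(MOS) subject classifications.** 65F10, 30C85, 41A10

## 1. Introduction

Consider a nonsingular complex $n\times n$ system

$$Ax=b,\qquad A=T+iD,\qquad T,\ D \text{ real}. \tag{1.1}$$

In many applications, such as the damped Helmholtz equation, $T$ and $D$ are symmetric. Separating real and imaginary parts gives a real system with one of the matrices

$$A_\star=\begin{bmatrix}T&-D\\ D&T\end{bmatrix},\qquad A_{\star\star}=\begin{bmatrix}T&D\\ D&-T\end{bmatrix}. \tag{1.2}$$

Freund [14, §6] showed that a Krylov subspace method for $A_\star$ has only half the free parameters of one for $A$, and that the spectra of both matrices (1.2) tend to surround the origin. He regarded (1.2) as essentially the only real forms and advised always solving the complex system. Later work on real forms has concentrated on preconditioners that require factorizations or inner solves [1, 2, 4, 9].

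This leaves two questions. The first is how large the loss can be. The second is whether other real forms do better. For any nonsingular real $2\times2$ matrix $P$, (1.1) is equivalent to

$$A_P\begin{bmatrix}\operatorname{Re}x\\ \operatorname{Im}x\end{bmatrix}=(P\otimes I)\begin{bmatrix}\operatorname{Re}b\\ \operatorname{Im}b\end{bmatrix},\qquad A_P:=(P\otimes I)A_\star. \tag{1.3}$$

A product with $A_P$ costs one product with $A$ and $O(n)$ further operations.

We answer both questions for a compact convex set $K\not\ni0$. Let $e^{-g}$ be the worst-case asymptotic convergence factor of complex GMRES [21] on $K$. We call $g$ the *rate*, and we are interested in small $g$.

1. For all complex matrices with field of values in $K$, some rotation $P$ has rate at least $cg^{3/2}$. The exponent is sharp on the shifted symmetric matrices that served as Freund's example (Theorem 4.1).
2. For normal complex symmetric matrices with spectrum in $K$, the best rate over all $P$ lies between $cg^{4/3}$ and $Cg^{1/2}$. Both exponents are sharp (Theorem 4.1). Thus a real form can need nearly the square root of the number of complex steps.
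3. For the same matrices, if $K$ is an ellipse or a segment, some $A_P$ has positive eigenvalues and rate exactly $g$ (Theorem 3.1). In particular, no rate need be lost on Freund's example.
4. Normality is not needed for two classes of complex symmetric matrices. If the eigenvalues of $D$ are positive and comparable, a shear $P$ attains the order of the complex rate (Theorem 5.1). If $T$ is positive definite with condition number $\kappa$ and $\|Dx\|\le\tau\|Tx\|$, a diagonal scaling needs $O(\kappa^{1/2}\log^2\kappa)$ steps per digit (Theorem 5.2). For $\tau=1$, complex GMRES can need order $\kappa^{2/3}$.

Freund also observed [14, (6.29)] that MINRES on $A_{\star\star}$ behaves like conjugate gradients on the normal equations (CGNR). He proved this when the starting residual satisfies an exact symmetry condition; see also [18]. Theorem 6.1 removes that condition. For every $A=A^T$, every $b$ and most phases $e^{i\theta}b$, the two residual norms after $k$ products agree within a factor $O(\sqrt k)$, which is best possible.

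System (1.3) is a real-linear system in the sense of [11]. It is known that scaling can give a nonsymmetric saddle point matrix a positive spectrum, and that conjugate gradients (CG) then apply in a nonstandard inner product [5, 6, 13, 19]. Section 3 uses this idea, but does not require the spectra of the diagonal blocks to be separated. A general $P$ conjugates vectors, so for $A=A^T$ it gives access to $A^H$. Our methods are therefore two-sided in the sense of [10], and lower bounds for one-sided methods [7] do not apply to them.

Section 2 reduces the comparison to approximation problems. Section 3 treats ellipses, Section 4 general convex sets, Section 5 the two nonnormal classes, and Section 6 the symmetric form. Section 7 states what remains open.

Throughout, arithmetic is exact, norms are Euclidean, and $s_{\min}$ is the smallest singular value. A polynomial $p$ is *admissible* if $p(0)=1$. The letters $c,C$ denote positive constants, absolute unless stated otherwise, and $\asymp$ means equality up to such constants.

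## 2. Real forms and their rates

For a compact set $X\not\ni0$, put

$$\varepsilon_k(X)=\min_{\deg p\le k,\ p(0)=1}\ \max_X|p|,\qquad g(X)=-\lim_{k\to\infty}\frac1k\log\varepsilon_k(X).$$

The rate $g(X)$ decreases as $X$ grows and is unchanged when $X$ is multiplied by a nonzero scalar. It is zero if $X$ surrounds the origin. Otherwise it equals $G_X(0)$, where $G_X$ is the Green's function of $X$ with pole at infinity [20]. If $X=\overline X$, real polynomials suffice. For convex $X$ one has $\varepsilon_k(X)\le3e^{-kg(X)}$ [3].

We need two explicit cases. For a segment $X=[z_1,z_2]$,

$$\cosh G_X(\lambda)=\frac{|\lambda-z_1|+|\lambda-z_2|}{|z_1-z_2|}. \tag{2.1}$$

If $0<z_1<z_2$, then $g(X)\ge2\sqrt{z_1/z_2}$, and the admissible Chebyshev polynomial of degree $j$ satisfies

$$|p(\lambda)|\le2\exp\big(j\,(G_X(\lambda)-G_X(0))\big). \tag{2.2}$$

The *lens* $\Lambda(z_1,z_2;\psi_1,\psi_2)$ is the closure of the set where $\psi_1\le\arg\frac{z-z_1}{z_2-z}\le\psi_2$. Here $-\pi/2\le\psi_1\le0\le\psi_2\le\pi/2$, so the lens is convex. Its exterior is mapped onto the upper half-plane by

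$$\xi(z)=\Big(e^{-i\psi_2}\frac{z-z_1}{z_2-z}\Big)^{\nu},\qquad \nu=\frac{\pi}{2\pi-\psi_2+\psi_1}.$$

Hence $g=\log|\xi(0)-\overline{\xi(\infty)}|-\log|\xi(0)-\xi(\infty)|$. Since $|\xi(\infty)|=1$ and $\arg\xi(\infty)\in[\pi/3,2\pi/3]$, we obtain

$$g\asymp\operatorname{Im}\xi(0)\quad\text{if } |\xi(0)|\le\tfrac12. \tag{2.3}$$

In particular, $g(\Lambda(l,L;-\psi,\psi))\asymp(l/L)^\nu$ for $0<l\le L/4$.

Now identify $\mathbb R^2$ with $\mathbb C$. Then $P=[p_{jk}]$ acts by $\xi\mapsto\bar w\xi+v\bar\xi$, where

$$2w=p_{11}+p_{22}+i(p_{12}-p_{21}),\qquad 2v=p_{11}-p_{22}+i(p_{12}+p_{21}).$$

We may scale $P$ so that $\det P=|w|^2-|v|^2=\pm1$. Rotations have $v=0$ and correspond to multiplying (1.1) by a unimodular number. Mixing the unknowns as well gives nothing new, because $A_P(P'\otimes I)$ is similar to $A_{P'P}$. In this sense $A_{\star\star}$ is the case $w=0$.

For a scalar $z$, the eigenvalues of $Pz_\star$ are the roots of

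$$\lambda^2-2h(z)\lambda+|z|^2\det P=0,\qquad h(z):=\operatorname{Re}(\bar wz). \tag{2.4}$$

Let $K_P$ be the set of these roots for $z\in K$, and define

$$g_{\rm real}(K)=\sup_Pg(K_P),\qquad g_{\rm rot}(K)=\sup_{P\text{ a rotation}}g(K_P).$$

Let $\mathcal N(K)$ be the class of normal complex symmetric matrices, of any order, with spectrum in $K$. For $A=A^T$, normality means $TD=DT$.

**PROPOSITION 2.1.** *Let $K\not\ni0$ be compact.*

*(a) For each $\gamma<g(K_P)$ there are real admissible polynomials $p_k$ of degree at most $k$ with $\|p_k(A_P)\|\le C(K,P,\gamma)e^{-\gamma k}$ for all $A\in\mathcal N(K)$.*

*(b) For each $k$ there are $A\in\mathcal N(K)$ and $b$ such that $k$ steps of GMRES on (1.3) leave a relative residual of at least $\varepsilon_k(K_P)$.*

*(c) If $P$ is a rotation, then (a) holds for all complex matrices with field of values in $K$.*

*Proof.* (a) The matrices $T$ and $D$ have a common real orthonormal eigenbasis. So $A_P$ is orthogonally similar to a direct sum of blocks $Pz_\star$ with $z\in K$. Choose a real admissible $p$ of degree at most $d$ with $\vartheta:=\max_{K_P}|p|<e^{-\gamma d}$. The Schur form gives $\|p(Pz_\star)^j\|\le\vartheta^j+j\vartheta^{j-1}\|p(Pz_\star)\|$. Take $p_k=p^{\lfloor k/d\rfloor}$.

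(b) By the minimax theorem and Carathéodory's theorem (cf. [15]), there are finitely many $\lambda_j\in K_P$ and weights $\mu_j\ge0$ of sum one such that $\sum\mu_j|p(\lambda_j)|^2\ge\varepsilon_k(K_P)^2$ for all admissible $p$ of degree at most $k$. Let $\xi_j$ be a unit eigenvector for $\lambda_j$ of some block $Pz_\star$. Use two copies of this block, with starting residuals $\sqrt{\mu_j}\operatorname{Re}\xi_j$ and $\sqrt{\mu_j}\operatorname{Im}\xi_j$.

(c) For real $p$ we have $\|p(A_P)\|=\|p(\bar wA)\|\le(1+\sqrt2)\max_{\bar wK}|p|$, by the Crouzeix–Palencia theorem [8]. ∎

In the same way, $g(K)$ is the worst-case rate of complex GMRES on either class.

## 3. Ellipses and a conjugate gradient method

By an ellipse we mean a closed elliptical disc or a segment of positive length.

**THEOREM 3.1.** *Let $E\not\ni0$ be an ellipse and $\rho=e^{-g(E)}$. There is a $P$ such that $E_P$ is a positive interval $[l,L]$ with*

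$$\frac Ll=\Big(\frac{1+\rho}{1-\rho}\Big)^2.$$

*Moreover, $g(E_P)=g_{\rm real}(E)=g(E)$.*

*Proof.* The complement of $E$ is the conformal image of $|\zeta|>1$ under a map $z(\zeta)=c_0+c_1\zeta+c_{-1}/\zeta$ with $|c_{-1}|\le|c_1|$. Rotate $\zeta$ so that $z(1/\rho)=0$. The other zero of this map is $s=\rho c_{-1}/c_1$, and $|s|\le\rho$. A scalar factor can be absorbed into $P$, so we may assume

$$z(\zeta)=\frac{(1-\rho\zeta)(1-s/\zeta)}{d},\qquad d=\sqrt{(1-\rho^2)(1-|s|^2)}.$$

Choose

$$w=\frac{1-\rho s}{d},\qquad v=\frac{\rho-s}{d}. \tag{3.1}$$

Then $\det P=1$. For $|\zeta|=1$, put

$$\lambda_1=\frac{|1-\rho\zeta|^2}{1-\rho^2},\qquad \lambda_2=\frac{|1-s\bar\zeta|^2}{1-|s|^2}.$$

Clearly $\lambda_1\lambda_2=|z|^2$. Expanding shows that $\lambda_1+\lambda_2$ and $2h(z)$ both equal

$$\frac{2}{d^2}\Big(1-\rho^2|s|^2-\operatorname{Re}\big[\big(\rho(1-|s|^2)+\bar s(1-\rho^2)\big)\zeta\big]\Big).$$

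So $\lambda_1$ and $\lambda_2$ are the roots of (2.4) on $\partial E$.

The first root fills the interval with endpoints $l=(1-\rho)/(1+\rho)$ and $L=1/l$. The second stays in this interval because $|s|\le\rho$. Every point of $E$ lies between two boundary points on a ray from the origin, and the roots are homogeneous of degree one along the ray. Hence $E_P=[l,L]$, and (2.1) gives $g(E_P)=-\log\rho$.

Now let $P$ be arbitrary, and let $p$ be real and admissible of degree at most $k$. Write the real-linear map $p(z_\star P)$ as $\xi\mapsto F\xi+F'\bar\xi$. Then $F=1-zq$, where $q$ is a polynomial of degree less than $k$ in $\operatorname{Re}z$ and $\operatorname{Im}z$. On $\partial E$, $F$ is a Laurent polynomial in $\zeta$ of degree at most $k$, and its value at $\zeta=1/\rho$ is $1$. The maximum principle for $\zeta^{-k}F$ on $|\zeta|\ge1$ gives

$$\rho^k\le\max_{\partial E}|F|\le\|P\|\,\|P^{-1}\|\max_{z\in E}\|p(Pz_\star)\|.$$

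By Proposition 2.1(a), $g(E_P)\le-\log\rho$. ∎

*Example 3.2.* Let $A=T+i\sigma I$, where the spectrum of $T=T^T$ lies in $[-\alpha,\beta]$ and $0<\sigma\le\alpha\le\beta$. This is the setting of [14, Example 6.2]. For $E=[-\alpha,\beta]+i\sigma$, (2.1) gives

$$g(E)\asymp\sigma/\sqrt{\alpha\beta}, \tag{3.2}$$

whereas the rate for $A_{\star\star}$ is $\operatorname{arsinh}(\sigma/\beta)$. The roots $\lambda_1,\lambda_2$ coincide at the endpoints of $E$, so $w$ is determined by requiring $h(z)=|z|$ at these two points.

The data of [14, Example 7.4] give $\alpha\approx0.957$, $\beta\approx7.004$ and $\sigma\approx0.0977$. Then $w\approx0.759+17.3i$ and $E_P\approx[0.00282,\,7.96]$. The rate is $0.0377$ for both $A$ and $A_P$, and $0.0139$ for $A_{\star\star}$.

The positive spectrum can be exploited by a short recurrence. Rotate (1.1) so that $w>1$, and put $v=\sqrt{w^2-1}$, $R=w+v$ and $P=\operatorname{diag}(R,1/R)$. Define

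$$M=(P^{1/2}\otimes I)A_\star(P^{1/2}\otimes I)=\begin{bmatrix}RT&-D\\ D&T/R\end{bmatrix},\qquad W=\begin{bmatrix}vT&-D\\ -D&vT\end{bmatrix}. \tag{3.3}$$

Let $My=f$ be the correspondingly scaled real system.

**ALGORITHM 3.3 (CG for the scaled real form).**

(1) *Start:* choose $y_0$, and set $r_0=f-My_0$, $p_{-1}=0$, $\gamma_{-1}=1$.

(2) *For $k=0,1,\ldots$, while $r_k\ne0$:*

- Compute $Mr_k$, $Wr_k$ and $\gamma_k=r_k^TWr_k$.
- Set $p_k=r_k+(\gamma_k/\gamma_{k-1})p_{k-1}$, and update $Mp_k$ and $Wp_k$ by the same recurrence.
- Set $\delta_k=\gamma_k/\big((Wp_k)^TMp_k\big)$.
- Set $y_{k+1}=y_k+\delta_kp_k$ and $r_{k+1}=r_k-\delta_kMp_k$.

Both $Mr_k$ and $Wr_k$ come from the four real products that make up one ordinary complex product with $A$.

**PROPOSITION 3.4.** *Let $A=A^T$ be normal, with spectrum in the open sector $|\operatorname{Im}z|<v\operatorname{Re}z$. Then Algorithm 3.3 does not break down. It minimizes the $WM$-norm of the error over the Krylov subspace, and $k$ steps multiply this norm by at most*

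$$2\Big(\frac{R\sqrt\kappa-1}{R\sqrt\kappa+1}\Big)^k,\qquad \kappa=\|A\|\,\|A^{-1}\|.$$

*If the spectrum also lies in an ellipse $E$ and $w$ is chosen as in Theorem 3.1, the factor is at most $2\rho^k$.*

*Proof.* The sector condition makes $W$ positive definite. Since $TD=DT$, both off-diagonal blocks of $WM$ equal $-wTD$. So $M$ is self-adjoint in the $W$-inner product. In the sector, $|z|<h(z)\le w|z|$, and the roots of (2.4) lie in $[|z|/R,\,R|z|]$. The algorithm is therefore classical CG in this inner product, and the usual bound applies. ∎

For complex Krylov subspaces, such a method essentially requires collinear eigenvalues [12]. Here they may fill a sector.

## 4. General convex sets

**THEOREM 4.1.** *Let $K\not\ni0$ be compact and convex, with $g=g(K)\le1/32$. Then*

*(a) $\ cg^{3/2}\le g_{\rm rot}(K)\le g$;*

*(b) $\ cg^{4/3}\le g_{\rm real}(K)\le Cg^{1/2}$.*

*(c) None of the exponents $3/2$, $4/3$, $1/2$ can be improved.*

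**4.1. Preliminaries.** We use Carleman's estimate in the following form; see [17, §8.1] and [22, Theorem III.67].

**LEMMA 4.2.** *Let $u\ge0$ be continuous and subharmonic on $|\lambda|\le t_2$, and let $m(t)=\max_{|\lambda|=t}u$. Suppose that, for $t_1\le t\le t_2$, $u$ has a zero on $|\lambda|=t$, and every arc of this circle on which $u>0$ has angle at most $\pi/\chi(t)$, where $1/2\le\chi\le5/2$. Then*

$$m(t_1)\le C\,m(t_2)\exp\Big(-\int_{t_1}^{t_2}\chi(t)\frac{dt}t\Big).$$

To bound $g(X)$ from above, we apply the lemma to

$$u=k^{-1}\log^+\big(|p|/\varepsilon_k(X)\big), \tag{4.1}$$

where $p$ attains $\varepsilon_k(X)$. This function vanishes on $X$, and any bound for $u(0)$ that is independent of $k$ bounds $g(X)$. On a circle that meets $X$ we may always take $\chi=1/2$. If $X$ contains a continuum of diameter at least $ct$ in $|\lambda|\le t$, then $m(t)\le C$. This follows from the Bernstein–Walsh inequality, since the capacity of a continuum is at least a quarter of its diameter [20].

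For (a) and (b), scale $K$ so that $\max_K|z|=1$. Let $z_0$ be its point nearest the origin, and put $\sigma=|z_0|$. After a rotation, $\operatorname{Re}z\ge\sigma$ on $K$. For $z\in K$, $\xi=z/4$ and $x=\operatorname{Re}\xi$,

$$|1-\xi+\xi^2|^2=1-2x+4x^2-|\xi|^2(1+2x-|\xi|^2)\le1-\sigma/4.$$

This polynomial is real. Also, for a rotation $P$ the set $K_P$ contains a rotated copy of $K$. Hence

$$\sigma/16\le g_{\rm rot}(K)\le g. \tag{4.2}$$

In particular, $\sigma\le1/2$.

**4.2. Proof of (a).** Rotate so that $z_0=i\sigma$. Then $K_0=K-z_0$ contains $0$ and lies in the closed upper half-plane. For $0<t\le1/2$, let $e_-(t)$ and $\pi-e_+(t)$ be the smallest and largest arguments of points of $K_0$ with modulus at least $t$. The functions $e_\pm$ are nondecreasing, and $e_-+e_+\le\pi$. Put $\Theta=\pi+e_-+e_+$, and extend $\Theta$ as a constant for $t>1/2$.

By convexity, both extreme arguments are attained on $|z|=t$. Lemma 4.2, with circles centered at $z_0$, gives

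$$g\le Ce^{-J},\qquad J=\int_\sigma^{1/2}\frac{\pi}{\Theta(t)}\frac{dt}t. \tag{4.3}$$

Let $\theta=(\pi+e_-(1/2))/3$. Then $\theta\in[\pi/3,2\pi/3]$, and for all $t\le1/2$,

$$\theta+e_-(t)\ge\Theta(t)/3,\qquad \pi-\theta+e_+(t)\ge\Theta(t)/3.$$

The first inequality follows from $e_-(t)\le e_-(1/2)$, and the second from $e_-(1/2)+e_+(t)\le\pi$. Thus the points of $e^{i\theta}K_0$ with modulus at least $t$ have $|\arg z|\ge\Theta(t)/3$.

Let $X$ be the union of $e^{i\theta}K$ and its conjugate. If $|z|=t\ge2\sigma$, then $|z-z_0|\ge t/2$, and the arguments of $z$ and $z-z_0$ differ by at most $2\sigma/t$. Hence every point of $X$ of modulus $t$ satisfies $|\arg z|\ge a(t)$, where

$$a(t)=\frac\pi3\quad(t<2\sigma),\qquad a(t)=\max\Big\{\frac\pi3,\ \frac{\Theta(t/2)}3-\frac{2\sigma}t\Big\}\quad(t\ge2\sigma).$$

The function $a$ is nondecreasing, with values in $[\pi/3,2\pi/3]$.

We construct a subharmonic function supported in this gap. Let $\chi_0(s)$ be a smooth nonincreasing function between $\pi/(2a(e^s))$ and $\pi/(2a(e^{s-1}))$, and put

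$$\chi(s)=\int_0^\infty\chi_0(s-s')e^{-s'}ds',\qquad f(s)=\exp\Big(\int_0^s\chi-4\chi(s)\Big).$$

Then $3/4\le\chi_0\le\chi\le3/2$, $\chi'=\chi_0-\chi\le0$ and $\chi''\le|\chi'|$. Since $f'/f=\chi+4|\chi'|$, it follows that

$$f''/f\ge\chi^2+16\chi'^2+(8\chi-5)|\chi'|\ge\chi^2+\pi^2\chi'^2,\qquad 2f'\chi'+f\chi''\le0.$$

Define $U(e^{s+i\psi})=f(s)\cos(\chi(s)\psi)$ for $|\psi|\le\pi/(2\chi(s))$, and $U=0$ elsewhere. Where $U>0$,

$$U_{ss}+U_{\psi\psi}=(f''-\chi^2f-\chi'^2\psi^2f)\cos\chi\psi-(2f'\chi'+f\chi'')\,\psi\sin\chi\psi\ge0.$$

So $U$ is subharmonic, and it vanishes on $X$.

Since $X$ lies in the unit disc, $G_X\ge\log2$ on $|\lambda|=2$. The maximum principle gives $G_X\ge cU$ on $|\lambda|\le2$. By Harnack's inequality in $|\lambda|<\sigma$,

$$g(X)\ge\tfrac13G_X(\sigma/2)\ge c\exp\Big(-\int_{\log\sigma}^0\chi\Big).$$

Replacing $\chi$ by $\pi/(2a(e^s))$ changes this integral by at most a constant. Also, $\pi/(2a(t))\le3\pi/(2\Theta(t/2))+C\sigma/t$. The integral is therefore at most $3J/2+C$, and (4.3) gives $g(X)\ge cg^{3/2}$. ∎

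**4.3. Proof of (b).** The set $K$ contains a segment $E$ from $z_0$ to a point of modulus one. By (2.1), $\cosh g(E)\le(1+\sigma)/(1-\sigma)$. Theorem 3.1 and (4.2) give

$$g_{\rm real}(K)\le g_{\rm real}(E)=g(E)\le\sqrt{8\sigma}\le Cg^{1/2}.$$

For the lower bound, rotate $K$ so that the smallest sector containing it is $|\arg z|\le\varphi$. Put $\delta=\cos\varphi>0$, and take $w=1/\delta$ and $\det P=1$. Then $|z|\le h(z)\le|z|/\delta$ on $K$. Hence $K_P\subset[\sigma\delta/2,\,2/\delta]$, and

$$g_{\rm real}(K)\ge\delta\sqrt\sigma. \tag{4.4}$$

We claim that $g\le C\sqrt{\sigma\delta}$. For $\delta\ge1/2$ this follows from $g\le g(E)$. Otherwise put $\alpha=\sigma/(2\delta)$, and choose $z_\pm\in K$ with arguments $\pm\varphi$. The chord between them crosses the real axis at a point of modulus at most $2\delta\min|z_\pm|$. So $|z_\pm|\ge\alpha$.

For $\sigma<t\le\alpha$, the segments $[z_0,z_\pm]$ meet $|z|=t$ within distance $\sigma$ of the rays $\arg z=\pm\varphi$. The two intersection points divide the circle into arcs of angle at most

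$$2\pi-2\varphi+2\arcsin(\sigma/t)\le\pi(1+2\sigma/t).$$

Apply Lemma 4.2 with $\chi=\max\{1/2,\,1-2\sigma/t\}$ on $[\sigma,\alpha]$ and $\chi=1/2$ on $[\alpha,1]$. This gives $g\le C(\sigma/\alpha)\sqrt\alpha$, which is the claim.

Finally, by (4.2) and (4.4),

$$g\le C\sigma^{1/4}(\delta\sqrt\sigma)^{1/2}\le Cg_{\rm real}(K)^{3/4}.\qquad∎$$

**4.4. Proof of (c).** When $\det P=1$, order the roots of (2.4) so that $|\lambda_-|\le|\lambda_+|$ and $\operatorname{Im}\lambda_+\ge0$. They depend continuously on $z\ne0$, and

$$\max\{|h|,|z|\}\le|\lambda_+|\le2\max\{|h|,|z|\},\qquad |\lambda_-|=|z|^2/|\lambda_+|. \tag{4.5}$$

Write $w=w_1+iw_2$ and $\eta=\max\{1,|w_2|\}$.

**LEMMA 4.3.** *Let $0<\sigma\le\alpha\le1/8$ and $K\supset[-\alpha,1]+i\sigma$. Suppose that $\det P=1$, $|w_1|\le3$ and $\eta\le\alpha/\sigma$. Put*

$$\theta_0=\arccos\min\{|w_1|,1\},\qquad y=\frac{\pi}{2\pi-2\theta_0},$$

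*and let $1\le x\le\min\{5/2,\,\pi/(2\theta_0)\}$. Then the function (4.1) for $X=K_P$ satisfies*

$$u(0)\le C\,\eta^{-1}(\eta\sigma/\alpha)^x\,\alpha^y\,m(1).$$

*Proof.* For $z=\mu+i\sigma$ with $-\alpha\le\mu\le1$, let $\theta(\mu)$ be the arccosine of $h(z)/|z|$, after truncating this ratio to $[-1,1]$.

The points $|z|e^{\pm i\theta(\mu)}$ belong to $K_P$. This is clear where $|h|\le|z|$. Such points exist, because $|h(\alpha+i\sigma)+h(-\alpha+i\sigma)|\le2\alpha$. If $|h|>|z|$, move along the segment until $|h|=|z|$. The two roots stay real and merge, so the whole interval between them lies in $K_P$. That interval contains $|z|\operatorname{sign}h$.

For $t=|z|$ we have $|h/t-w_1\operatorname{sign}\mu|\le4\eta\sigma/t$. Hence $\theta(\mu)$ and $\theta(-\mu)$ equal $\theta_0$ and $\pi-\theta_0$, in some order, up to an error $e(t)=C\sqrt{\eta\sigma/t}$. Note that $\int_{\eta\sigma}^1e(t)\,dt/t\le C$.

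In the disc $|\lambda|<|\alpha+i\sigma|$, replace $u$ by zero at the points $|z|e^{i\psi}$ with $|\psi|$ between $\theta(\mu)$ and $\theta(-\mu)$. The function $u$ vanishes on the relative boundary of this set. So the new function is still subharmonic, is at most $u$, and has the same value at $0$. Apply Lemma 4.2 to it on the first two ranges below, and to $u$ on the third.

- For $\sigma/\eta\le t\le\eta\sigma$, take $\chi=1/2$. These circles meet $K_P$, since (4.5) gives $|\lambda_-(i\sigma)|\le\sigma/\eta$ and $|\lambda_-(1+i\sigma)|\ge1/8$.
- For $\eta\sigma\le t\le\alpha$, the remaining arcs have angle at most $2\theta_0+2e(t)$. Take $\chi=\max\{1/2,\,x-Ce(t)\}$.
- For $\alpha\le t\le1$, the arcs have angle at most $2\pi-2\theta_0+2e(t)$. Take $\chi=\max\{1/2,\,y-Ce(t)\}$.

Multiplying the three estimates proves the lemma. ∎

*The exponent $3/2$.* Let $K=[-\alpha,1]+i\alpha^{5/4}$ with $\alpha\to0$. By (3.2), $g\asymp\alpha^{3/4}$. For a rotation, $\eta=1$ and $m(1)\le C$, so Lemma 4.3 gives $g(K_P)\le C\alpha^{x/4+y}$. Take $x$ as large as allowed. If $x=5/2$, then $x/4+y\ge9/8$. Otherwise $y=x/(2x-1)$, and

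$$\frac x4+y=\frac98+\frac{(2x-3)^2}{8(2x-1)}\ge\frac98.$$

Thus $g_{\rm rot}(K)\le Cg^{3/2}$.

*The exponent $1/2$.* Fix $\varphi<\pi/2$, and let $K=\Lambda(\sigma,1;-\varphi,\varphi)$ with $\sigma\to0$. By (2.3), $g\asymp\sigma^\nu$ with $\nu=\pi/(2\pi-2\varphi)$. By (4.4), $g_{\rm real}(K)\ge\sqrt\sigma\cos\varphi$. Finally, $\nu\to1$ as $\varphi\to\pi/2$.

*The exponent $4/3$.* Fix a small $\omega>0$; constants may now depend on $\omega$. Let

$$\sigma=\alpha^2,\qquad K=\Lambda(-\alpha+i\sigma,\ 2-\alpha+i\sigma;\ 0,\omega),\qquad\alpha\to0.$$

By (2.3), $g\asymp\alpha^{1+\nu}$ with $\nu=\pi/(2\pi-\omega)$. We show that $g(K_P)\le C\alpha^2$ for every $P$. This suffices, since $2/(1+\nu)\to4/3$ as $\omega\to0$.

Suppose first that $\det P=-1$. Then $K_P=[-a_1,-a_0]\cup[b_0,b_1]$ with $a_0,b_0>0$. The points $i\sigma$ and $1+i\sigma$ show that $a_0b_0\le\sigma^2$ and $a_1b_1\ge1$. Discard an interval if the ratio of its endpoints is below two. On a circle meeting $j\ge1$ of the remaining intervals, take $\chi=j/2$. Lemma 4.2 gives $g(K_P)\le C\sqrt{a_0b_0/(a_1b_1)}\le C\alpha^2$.

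Now let $\det P=1$. If $|w_1|\ge2+|w_2|\alpha$, then $h/|z|$ passes through all of $[-1,1]$ on $[-\alpha,\alpha]+i\sigma$. In that case $K_P$ surrounds the origin and $g(K_P)=0$. So assume $|w_1|<2+|w_2|\alpha$.

Evaluate (4.5) at $i\sigma$, at $1+i\sigma$, and at the top point $1-\alpha+i(\sigma+\tan(\omega/2))$ of $K$. The ranges of $|\lambda_-|$ and $|\lambda_+|$ then contain, respectively,

$$\Big[\frac\sigma\eta,\ \frac1{4+4\eta\alpha}\Big]\qquad\text{and}\qquad[2\eta\sigma,\ c\eta]. \tag{4.6}$$

Since $\lambda_+(K)$ is a continuum, we also have $m(\max_K|\lambda_+|)\le C$.

If $\eta>1/\alpha$, the union of the intervals (4.6) has logarithmic length at least $\log(c\alpha^{-4})$. Indeed, its length is $\log(c\eta^2/\sigma)$ when they overlap, and at least $\log(c\alpha^{-5})$ when they do not. Lemma 4.2 with $\chi=1/2$ gives $g(K_P)\le C\alpha^2$.

If $\eta\le1/\alpha$, then Lemma 4.2 gives $m(1)\le C\eta^{-1/2}$, and Lemma 4.3 applies. Take $x=\min\{3/2,\pi/(2\theta_0)\}$. Either $x=3/2$ and $y\ge1/2$, or $1/x+1/y=2$. In both cases $x+y\ge2$. Therefore

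$$g(K_P)\le C\eta^{x-3/2}\alpha^{x+y}\le C\alpha^2.\qquad∎$$

## 5. Two classes of nonnormal matrices

In this section $T$ and $D$ are real symmetric and need not commute. Constants depend only on the parameter $\tau$.

**THEOREM 5.1.** *Let $0<\sigma\le\alpha\le\beta$ and $\tau\ge1$. Suppose that*

$$-\alpha I\preceq T\preceq\beta I,\qquad \sigma I\preceq D\preceq\tau\sigma I,\qquad P=\begin{bmatrix}1&4\alpha/\sigma\\0&1\end{bmatrix}.$$

*Then the iterates of GMRES applied to (1.3) satisfy*

$$\|b-Ax_k\|\le C(\beta/\sigma)^8\exp\big(-ck\sigma/\sqrt{\alpha\beta}\big)\,\|b-Ax_0\|.$$

By (3.2) and Theorem 3.1, neither complex GMRES nor any real form (1.3) has a worst-case rate of higher order on this class.

*Proof.* Here $w=1+2i\alpha/\sigma$. In the unitary coordinates that take $A_\star$ to $\operatorname{diag}(A,\bar A)$,

$$(P^{-1}\otimes I)(A_P-\lambda)=\begin{bmatrix}A-\lambda w&\lambda v\\ \lambda\bar v&\bar A-\lambda\bar w\end{bmatrix}.$$

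Multiplying this block matrix by its block adjugate gives $\operatorname{diag}(Q(\lambda)^T,Q(\lambda))$, where

$$Q(\lambda)=\lambda^2-2\lambda H+\bar AA=(\bar A-\lambda)(A-\lambda)-\frac{4\alpha}\sigma\lambda D,\qquad H=T+\frac{2\alpha}\sigma D\succeq\alpha I. \tag{5.1}$$

For a unit vector $x$, put $h=x^HHx$ and $q=\|Ax\|$. Then $q\ge\sigma$ and $\alpha\le h\le3q\alpha/\sigma$. Nonreal roots of $x^HQ(\lambda)x=\lambda^2-2h\lambda+q^2$ have real part $h$. Real roots are at least $q^2/(2h)\ge l:=\sigma^2/(6\alpha)$. Hence

$$s_{\min}(Q(\lambda))\ge\operatorname{dist}\big(\lambda,\ [l,\infty)\cup\{\operatorname{Re}z\ge\alpha\}\big)^2. \tag{5.2}$$

If $d=\operatorname{dist}(\lambda,[-\alpha,\beta])\ge2\tau\sigma$, the second expression for $Q$ in (5.1) gives

$$s_{\min}(Q(\lambda))\ge d^2/4-4\tau\alpha|\lambda|. \tag{5.3}$$

Let $N$ be a large constant. Let $E$ be the ellipse with left vertex $\alpha/2$, horizontal semiaxis $a=N\beta$ and vertical semiaxis $\frac12N\sqrt{\alpha\beta}$. Let $Z$ be the closed $l/2$-neighborhood of $[l,\alpha]$. We claim that

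$$s_{\min}(Q(\lambda))\ge l^2/4\quad\text{outside the interiors of } E \text{ and } Z. \tag{5.4}$$

For $\operatorname{Re}\lambda\le3\alpha/4$, this follows from (5.2). For $3\alpha/4\le\operatorname{Re}\lambda\le\alpha/2+a$, the equation of the ellipse gives $(\operatorname{Im}\lambda)^2\ge N\alpha\operatorname{Re}\lambda/12$. For larger $\operatorname{Re}\lambda$, we have $d\ge|\lambda|/2\ge N\beta/2$. In both of these cases $d^2\ge\sqrt N\alpha|\lambda|/24$, so (5.3) proves the claim once $N$ is large.

Thus the spectrum of $A_P$ lies inside $E\cup Z$. The boundary of this set has length at most $C\beta$, and on it the block adjugate has norm at most $C\alpha\beta/\sigma$. Also $\|P^{\pm1}\|\le5\alpha/\sigma$. Cauchy's formula and (5.4) give

$$\|p(A_P)\|\le C(\beta/\sigma)^6\max_{E\cup Z}|p|. \tag{5.5}$$

Let $f_1<f_2$ be the foci of $E$, so that $2a-(f_2-f_1)\le N\alpha/2$. Let $G_1$ and $G_2$ be the Green's functions of $[l,3a]$ and $[f_1,f_2]$. From (2.1) and the triangle inequality,

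$$\cosh G_1(0)=1+\frac{2l}{3a-l},\qquad \cosh G_1\le1+\frac l{3a-l}\ \text{ on } Z,\qquad \cosh G_1\le1+\frac{N\alpha/2}{3a-l}\ \text{ on } E.$$

Similarly, $G_2\le G_2(0)$ on $Z$, and

$$\cosh G_2(0)=\frac{2a+\alpha}{f_2-f_1}\le1+\frac{C\alpha}\beta,\qquad \cosh G_2\le\frac{2a}{f_2-f_1}\ \text{ on } E.$$

It follows that $G_1-G_1(0)\le-c\sqrt{l/\beta}$ on $Z$. On $E$ we get $G_1\le C\sqrt{\alpha/\beta}$ and $G_2-G_2(0)\le-c\sqrt{\alpha/\beta}$.

Let $p$ be the product of the admissible Chebyshev polynomials of the two intervals, of degrees $j$ and $N'j$, where $N'$ is a large constant. By (2.2), $|p|\le4\exp(-cj\sqrt{l/\beta})$ on $E\cup Z$. Now use (5.5). Passing from the residual of (1.3) to that of (1.1) costs a further factor $\|P\|\,\|P^{-1}\|\le25(\beta/\sigma)^2$. ∎

Theorem 5.1 covers the five-point Dirichlet discretization of $-\Delta u-\sigma_1u+i\sigma_2u=f$ with variable coefficients $0\le\sigma_1\le k_0^2$ and $s\le\sigma_2\le\tau s$. For mesh width $h$ and $0<s\le k_0^2\le8h^{-2}$, the rate is at least $csh/k_0$. The worst-case rate of $A_{\star\star}$ under the same bounds on $T$ and $D$ is $O(sh^2)$.

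**THEOREM 5.2.** *Let $T$ be positive definite with condition number at most $\kappa$, where $\kappa\ge3$. Suppose that $\|Dx\|\le\tau\|Tx\|$ for all $x$. Take $R=N\log^2\kappa$ with a sufficiently large constant $N=N(\tau)$. Then GMRES applied to the real form $M$ in (3.3) satisfies*

$$\|b-Ax_k\|\le C\log^4\kappa\ \exp\Big(-\frac{ck}{\sqrt\kappa\,\log^2\kappa}\Big)\|b-Ax_0\|.$$

*Proof.* Put $\psi=(3\tau+8)/\sqrt R$. We first show that

$$\|(M-\lambda)^{-1}\|\le\sqrt R/|\lambda|\qquad\text{if } |\operatorname{Im}\lambda|\ge\psi|\lambda|>0. \tag{5.6}$$

By scaling $A$, assume $|\lambda|=1$. Suppose that a unit vector $(x,y)$ satisfies

$$RTx-Dy-\lambda x=f_1,\qquad Dx+Ty/R-\lambda y=f_2,\qquad\|(f_1,f_2)\|\le R^{-1/2}.$$

The real part of $x^Hf_1+y^Hf_2$ gives $x^HTx\le2/R$. The imaginary part of $x^Hf_1-y^Hf_2$ gives

$$|\operatorname{Im}\lambda|\,\big|\|x\|^2-\|y\|^2\big|\le R^{-1/2}.$$

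Let $x_1$ be the component of $x$ belonging to the eigenvalues of $T$ that are at most one. Then $\|x-x_1\|^2\le2/R$ and $\|Dx_1\|\le\tau\|Tx_1\|\le\tau\sqrt{2/R}$. The imaginary part of $x_1^Hf_1$ gives

$$|\operatorname{Im}\lambda|\,\|x_1\|^2\le(1+\sqrt2\,\tau)R^{-1/2}.$$

Since $1=2\|x\|^2+(\|y\|^2-\|x\|^2)$, these estimates yield $|\operatorname{Im}\lambda|\le(3\tau+7)R^{-1/2}<\psi$. This proves (5.6).

Now scale so that $\|T\|=1$, and put $l=1/(2\kappa R)$ and $L=2(R+\tau)$. The real part of the field of values of $M$ lies in $[2l,L/2]$. Together with (5.6), this places the spectrum inside

$$\Omega=\{l\le\operatorname{Re}\lambda\le L,\ |\operatorname{Im}\lambda|\le\psi|\lambda|\},$$

and bounds the resolvent by $C\sqrt R/|\lambda|$ on $\partial\Omega$. Hence $\|p(M)\|\le C\sqrt R\,\log\kappa\,\max_\Omega|p|$.

For large $N$ we have $\psi\le1/10$, and then $\Omega\subset\Lambda(l/2,2L;-4\psi,4\psi)$. Since $\psi\log(L/l)\le C$, (2.3) gives

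$$g(\Omega)\ge c\,(l/L)^{\pi/(2\pi-8\psi)}\ge c\sqrt{l/L}\ge\frac c{R\sqrt\kappa}.$$

Finally, $\varepsilon_k(\Omega)\le3e^{-kg(\Omega)}$, and undoing the scaling of the residual costs a factor $R$. ∎

This class contains $\mathcal N(K)$ for $K=\Lambda(1/\kappa,1;-\varphi,\varphi)$, where $\tan\varphi=\tau$. On that subclass complex GMRES has a rate of order $\kappa^{-\pi/(2\pi-2\varphi)}$, and CGNR has a rate of order $\kappa^{-1}$. For every $\tau>0$, the real form is therefore faster than both by a power of $\kappa$ in the worst case.

## 6. The symmetric real form and the normal equations

Let $A=A^T$ be any nonsingular matrix. Let $r_k^{MR}(\theta)$ be the $k$th residual of MINRES for $A_{\star\star}$, started from zero, when the right-hand side of (1.1) is $e^{i\theta}b$. Let $r_l^{CGNR}$ be the $l$th CGNR residual, whose norm does not depend on $\theta$. One CGNR step uses two products.

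**THEOREM 6.1.** *Let $l\ge0$ and $0<\delta<1$. For all $\theta\in[0,2\pi]$ outside a set of measure $2\pi\delta$,*

$$\frac{\delta}{\sqrt{8(l+1)}}\,\|r_l^{CGNR}\|\le\|r_{2l+1}^{MR}(\theta)\|\le\|r_{2l}^{MR}(\theta)\|\le\|r_l^{CGNR}\|.$$

*For every $l$ there are $A$ and $b$ with $r_l^{CGNR}\ne0$ and*

$$\|r_{2l+1}^{MR}(\theta)\|=\frac{|\sin2(l+1)\theta|}{\sqrt{l+1}}\,\|r_l^{CGNR}\|.$$

*Proof.* On $\mathbb C^n=\mathbb R^{2n}$, the matrix $A_{\star\star}$ acts by $\xi\mapsto A\bar\xi$. As in [14], use a Takagi factorization $A=U\operatorname{diag}(\sigma_j)U^T$, and let $b_j$ be the components of $U^Hb$. For a real polynomial $p$, the squared residual norm is

$$\sum_jp(\sigma_j)^2(\operatorname{Re}e^{i\theta}b_j)^2+p(-\sigma_j)^2(\operatorname{Im}e^{i\theta}b_j)^2=\int p^2\big(1+\operatorname{Re}(e^{2i\theta}\zeta)\big)d\mu. \tag{6.1}$$

Here $\mu$ has mass $|b_j|^2/2$ at each of the labeled points $\pm\sigma_j$, and $\zeta=\pm b_j^2/|b_j|^2$ there.

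For even $p$, (6.1) equals $\int p^2d\mu$, which is the quantity that CGNR minimizes. This proves the upper bounds. By the symmetry of $\mu$, $\|r_l^{CGNR}\|^2$ is also the minimum of $\int|p|^2d\mu$ over all admissible $p$ of degree at most $2l+1$.

Assume $r_l^{CGNR}\ne0$. Then the complex polynomials of degree at most $2l+1$ form a subspace of $L^2(\mu)$ of dimension $2l+2$. Let $e$ represent evaluation at $0$ on this subspace, so that $\|e\|=1/\|r_l^{CGNR}\|$. The compression of multiplication by $\zeta$ is a contraction. By Halmos's theorem [16], it is also the compression of a unitary matrix $V$ of order $4l+4$.

Put $S_\theta=I+\frac12(e^{2i\theta}V+e^{-2i\theta}V^H)$. This matrix is positive definite for almost all $\theta$, and (6.1) equals $\langle S_\theta p,p\rangle$. For admissible $p$, the Cauchy–Schwarz inequality gives $1\le\langle S_\theta p,p\rangle\langle S_\theta^{-1}e,e\rangle$. Let $e^{2i\varphi_j}$ be the eigenvalues of $V$, and let $\pi_j$ be the squared moduli of the coordinates of $e/\|e\|$ in an orthonormal eigenbasis. Then

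$$\frac{\|r_l^{CGNR}\|^2}{\|r_{2l+1}^{MR}(\theta)\|^2}\le\sum_{j=1}^{4l+4}\frac{\pi_j}{2\cos^2(\theta+\varphi_j)}.$$

The mean of $\min\{1,a^2/\cos^2\theta\}$ over $\theta$ is at most $\int_0^1\min\{1,a^2/s^2\}\,ds\le2a$. So the fraction of $\theta$ for which the sum exceeds $t^2$ is at most

$$\sum_j\frac{\sqrt{2\pi_j}}t\le\frac{\sqrt{8(l+1)}}t.$$

This proves the lower bound.

For the example, let $n=l+1$ and $A=\operatorname{diag}(\sigma_j)$ with distinct $\sig_j>0$. Let $\ell_j$ be the values at zero of the Lagrange polynomials for the nodes $\sigma_j^2$, and put $b_j=\ell_je^{i\pi j/(2n)}$. For degree at most $2n-1$, the values $p(\pm\sigma_j)$ are constrained only by $\sum_j\ell_j(p(\sigma_j)+p(-\sigma_j))=2$. Hence $\|r_l^{CGNR}\|^{-2}=n$, and

$$\|r_{2l+1}^{MR}(\theta)\|^{-2}=\sum_{j=1}^n\frac1{\sin^2(2\theta+\pi j/n)}=\frac{n^2}{\sin^22n\theta}.\qquad∎$$

## 7. Concluding remarks

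Freund's warning about $A_{\star\star}$ is confirmed for every nonsingular complex symmetric matrix and most phases of the right-hand side. It does not extend to all real forms. On convex sets a rotation already limits the loss to the power $3/2$, and other $2\times2$ matrices can remove the loss or reverse it.

Three limitations should be noted.

- Theorems 3.1 and 4.1 compare worst-case asymptotic rates. For an individual matrix, complex GMRES may exploit clustering that a real form does not.
- Theorem 4.1(b) describes normal complex symmetric matrices. For arbitrary matrices with field of values in a convex set, the optimal exponent over all $P$ lies between $4/3$ and $3/2$. We have not determined it.
- The choice of $P$ needs spectral bounds, and the best $P$ can be ill-conditioned. We have neither analyzed rounding errors nor run numerical experiments.
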